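# A Short Decidability Proof for Finite Sets with Cardinality and Integer Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantifier-free language $\mathcal L_{[\,]}$ of Cristiá and Rossi combines nested finite sets, ur-elements, cardinality, linear arithmetic and integer intervals with variable limits. We prove its satisfiability problem decidable by two short translations that end in linear integer arithmetic. The only assumption is that conjunctions of equations and disequations between ur-terms are decidable. This assumption is necessary, and it holds under both usual readings of uninterpreted symbols. Under either reading, the translations also give NP-completeness. Finally, we exhibit a satisfiable formula that the original algorithm, as printed, rejects.

**Keywords:** set theory, integer intervals, cardinality, decision procedure

## 1 Introduction

Proof obligations arising from set-based specifications often mention sets, their sizes and ranges of integers together. Cristiá and Rossi [1] introduced $\mathcal L_{[\,]}$ for such obligations, and their main result is that this language has a decision procedure. Their argument rests on three earlier solvers [2, 3, 4]. It adds some twenty rewrite rules, a termination analysis, and an argument about solutions of minimum cardinality.

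This paper gives a direct proof in two steps.

1. **Coding.** Sets and ur-elements are given integer codes lying above every integer term of the formula. Nested sets become sets of integers, and intervals stay as they are.
2. **Counting.** The interval limits cut the integer line into segments. Within a segment, all that matters is how many points lie in each Venn region.

The proof covers the whole language, including unbounded nesting and intervals that occur as elements. It uses no earlier result about set constraints. It needs only a decision procedure for linear integer arithmetic and one for equations and disequations between ur-terms, both of which are sublanguages of $\mathcal L_{[\,]}$. The steps adapt two classical ideas, the Mostowski collapse and the counting of Venn regions, as discussed in Section 6.

Theorem 5 of [1] is worded in terms of one particular algorithm. That wording cannot be kept, because the printed algorithm is incomplete. We prove decidability of the same language with a different algorithm.

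*Structure of the paper.* Section 2 explains why we avoid minimum solutions. Section 3 recalls the language, and Section 4 defines the procedure. Section 5 proves it correct and determines the complexity of the problem. Sections 6 and 7 contain related work and conclusions.

## 2 Motivation

After rewriting, Algorithm 1 of [1] sets aside the constraints of the form $X\subseteq[k,m]$ and minimizes the sum of the cardinalities subject to the rest. It then tests the whole formula on the cardinality vectors that have this sum, and fails if none works [1, Section 4.11].

**Example 1.** Let $A,B$ be set variables and $a,b,m$ integer variables. Consider

$$A\subseteq[1,m]\ \land\ m\le 1\ \land\ size(A,a)\ \land\ size(B,b)\ \land\ 4\le 2a+b .$$

The set constraints are already irreducible in the sense of [1]. Without the first conjunct, the least value of $a+b$ is $2$. The candidates $(a,b)=(0,2)$ and $(1,1)$ violate $4\le 2a+b$. The candidate $(2,0)$ requires two distinct numbers between $1$ and $m\le1$. So the algorithm returns *false*. Nevertheless,

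$$m=1,\qquad A=\{1\},\qquad B=\{1,2\},\qquad a=1,\qquad b=2$$

is a solution. ∎

An interval can thus force one set to shrink and another to grow, so that no solution has minimum total size. The example concerns the printed algorithm, and we make no claim about its implementation. Our procedure avoids the difficulty by putting the capacity of each interval into the arithmetic problem from the start.

## 3 The language $\mathcal L_{[\,]}$

### 3.1 Syntax

There are three sorts, each with its own variables.

- *Integer terms* $k,m$ are linear terms with integer coefficients.
- *Ur-terms* $u,v$ are built from ur-variables by uninterpreted constants and function symbols, whose arguments are again ur-terms.
- *Set terms* $A,B,C$ are set variables, $\emptyset$, intervals $[k,m]$, and terms $\{x\sqcup A\}$.

Here and below, $x,y,t$ stand for terms of any sort. The *constraints* are

$$x=y,\qquad x\in A,\qquad un(A,B,C),\qquad A\parallel B,\qquad size(A,k),\qquad k\le m .$$

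A *formula* is a Boolean combination of constraints. In particular, the predicates $\neq$ and $\notin$ of [1] are available. We write $A\subseteq B$ for $un(A,B,B)$.

### 3.2 Semantics

The domain $D$ is the disjoint union of $\mathbb Z$, the ur-elements, and the hereditarily finite sets built over these two. Integers and ur-elements have *rank* $0$. The rank of a set is the least positive integer exceeding the ranks of all its elements.

The term $\{x\sqcup A\}$ denotes $\{x\}\cup A$, and $[k,m]$ denotes $\{p\in\mathbb Z: k\le p\le m\}$. The constraints $un(A,B,C)$, $A\parallel B$ and $size(A,k)$ mean $A\cup B=C$, $A\cap B=\emptyset$ and $|A|=k$. We write $t^\sigma$ for the value of $t$ under a valuation $\sigma$.

The semantics in [1] leaves the ur-elements and their function symbols unspecified. We allow any reading with the following property.

> **(U)** Satisfiability of conjunctions of equations and disequations between ur-terms is decidable.

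Such conjunctions are themselves formulas, so the language cannot be decidable without (U). Both usual readings satisfy it.

- If the ur-domain and the symbols may be interpreted arbitrarily, we count that interpretation as part of the valuation. Congruence closure then gives (U) [5].
- If the symbols are free constructors of an infinite Herbrand universe, one unifies the equations and checks that no disequation acquires identical sides [6]. A finite Herbrand universe can be searched exhaustively.

We also use the following classical fact [7].

> **(P)** Satisfiability over $\mathbb Z$ of Boolean combinations of linear inequalities is decidable, and belongs to NP.

## 4 $\mathcal{DEC}$: a satisfiability test for $\mathcal L_{[\,]}$

The two translations meet in a language of sets of integers. A *flat expression* is built with $\cup$ and $\cap$ from $\emptyset$, intervals $[k,m]$, and variables ranging over finite subsets of $\mathbb Z$. A *flat formula* is a Boolean combination of linear constraints on integer variables and on cardinalities $|e|$ of flat expressions. We use the abbreviations

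$$e=e'\ \text{ for }\ |e\cup e'|=|e\cap e'|,\qquad\qquad k\in e\ \text{ for }\ |[k,k]\cap e|=1 .$$

### 4.1 Coding

Let $T$ be the set of terms occurring in a formula $\Phi$, subterms included. Each $t\in T$ has a *code* $c_t$. For an integer term, $c_t$ is $t$ itself. For any other term, it is a fresh integer variable.

Each set term $A\in T$ also has a flat expression $E_A$, intended to hold the codes of its elements. If $A$ is a variable, then $E_A$ is a fresh flat set variable. The other cases are

$$E_\emptyset=\emptyset,\qquad E_{[k,m]}=[k,m],\qquad E_{\{x\sqcup A\}}=[c_x,c_x]\cup E_A .$$

To obtain the flat formula $\Phi^\flat$, keep the constraints $k\le m$ and translate the others as follows.

| Constraint | Translation |
|---|---|
| $x=y$ | $c_x=c_y$ |
| $x\in A$ | $c_x\in E_A$ |
| $un(A,B,C)$ | $E_A\cup E_B=E_C$ |
| $A\parallel B$ | $\lvert E_A\cap E_B\rvert=0$ |
| $size(A,k)$ | $\lvert E_A\rvert=k$ |

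Then conjoin four conditions, in which all terms range over $T$.

- **(C1)** $c_x<c_y$ whenever the sort of $x$ precedes the sort of $y$ in the order integer, ur, set.
- **(C2)** $c_A=c_B\iff E_A=E_B$.
- **(C3)** $c_A\in E_B\implies c_A<c_B$.
- **(C4)** $\bigvee_{\sim}\big(\bigwedge_{u\sim v}c_u=c_v\ \land\ \bigwedge_{u\not\sim v}c_u\ne c_v\big)$.

In (C4), $\sim$ ranges over those equivalence relations on the ur-terms of $T$ that have the form $\{(u,v):u^\sigma=v^\sigma\}$ for some valuation $\sigma$. By (U), these relations can be listed.

**Example 2.** The translation of $[1,m]\in S\land\{1,2\}\in S\land size(S,1)$ forces $c_{[1,m]}=c_{\{1,2\}}$. Then (C2) gives $[1,m]=[1,1]\cup[2,2]$, so $m=2$. ∎

### 4.2 Counting

Let $\Psi$ be a flat formula with its abbreviations expanded, and let $\mathcal X$ be the collection of its set variables. Its *cut terms* are $k$ and $m+1$, for every interval $[k,m]$ in $\Psi$. An *arrangement* is a list $\pi=(p_0,\dots,p_r)$ in which $p_0,p_r$ are two fixed fresh integer variables and $p_1,\dots,p_{r-1}$ are the cut terms in some order.

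Fix $\pi$. A *cell* is a pair $(i,R)$ with $1\le i\le r$ and $R\subseteq\mathcal X$. Assign to each flat expression $e$ of $\Psi$ a set $K(e)$ of cells:

$$
\begin{aligned}
K(\emptyset)&=\emptyset,\\
K(X)&=\{(i,R):X\in R\},\\
K([k,m])&=\{(i,R):a<i\le b\},\quad\text{where $k$ is $p_a$ and $m+1$ is $p_b$},\\
K(e\cup e')&=K(e)\cup K(e'),\\
K(e\cap e')&=K(e)\cap K(e').
\end{aligned}
$$

Take a fresh integer variable $n_{i,R}$ for each cell. The arithmetic formula $\Psi_\pi$ is obtained by replacing each $|e|$ in $\Psi$ with $\sum_{(i,R)\in K(e)}n_{i,R}$ and conjoining

$$n_{i,R}\ge0\quad\text{for all cells},\qquad\qquad \sum_{R\subseteq\mathcal X}n_{i,R}=p_i-p_{i-1}\quad\text{for }1\le i\le r. \tag{1}$$

### 4.3 The solver

On input $\Phi$, the procedure $\mathcal{DEC}$ computes $\Psi=\Phi^\flat$. It uses (P) to test $\Psi_\pi$ for every arrangement $\pi$, and accepts exactly when one of these formulas is satisfiable.

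## 5 $\mathcal{DEC}$ is a decision procedure for $\mathcal L_{[\,]}$

When a flat valuation is fixed, we use the same notation for a code or flat expression and for its value. The image of a set $E$ under a map $g$ is written $g[E]$.

**Theorem 1 (Equisatisfiability of coding).** *A formula $\Phi$ is satisfiable if and only if $\Phi^\flat$ is satisfiable.*

*Proof.* Suppose that a valuation $\sigma$ and a flat valuation agree on the integer variables of $\Phi$, and that an injective partial map $g$ from $\mathbb Z$ to $D$, defined on all codes and on all elements of the $E_A$, satisfies

$$t^\sigma=g(c_t)\quad\text{and}\quad A^\sigma=g[E_A]\qquad\text{for all terms $t$ and set terms $A$ in }T. \tag{2}$$

Injections preserve and reflect equality, membership, unions, disjointness and cardinality. Hence each constraint of $\Phi$ has the same truth value as its translation. We construct such a $g$ in both directions.

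($\Rightarrow$) Let $\sigma$ solve $\Phi$. Let $H$ be the finite set consisting of the values of the terms in $T$ and the elements of those values. Define an injection $h:H\to\mathbb Z$ as follows. Each integer is sent to itself. The other members of $H$ receive distinct numbers above all the integers in $H$, in order of rank, with ties broken arbitrarily.

Keep the values of the integer variables. Put $c_t=h(t^\sigma)$, which is automatic for integer terms, and put $E_V=h[V^\sigma]$ for each set variable $V$. Since $h$ fixes integers, induction on $A$ gives $E_A=h[A^\sigma]$ for every set term $A\in T$. So (2) holds with $g=h^{-1}$.

Conditions (C2) and (C4) hold because $h$ is injective. Conditions (C1) and (C3) hold by the order of the numbering, since ur-elements have smaller rank than sets and an element has smaller rank than any set containing it. Thus $\Phi^\flat$ is satisfied.

($\Leftarrow$) Fix a solution of $\Phi^\flat$, and let $\sigma$ copy its values on the integer variables. By (C4), we can define $\sigma$ on the ur-variables so that $u^\sigma=v^\sigma\iff c_u=c_v$ for all ur-terms $u,v\in T$. Define $g:\mathbb Z\to D$ by

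$$
g(a)=\begin{cases}
u^\sigma&\text{if $a=c_u$ for an ur-term $u\in T$},\\
g[E_A]&\text{if $a=c_A$ for a set term $A\in T$},\\
a&\text{otherwise.}
\end{cases}
$$

The cases are disjoint by (C1). The choice of $u$ is immaterial by the choice of $\sigma$, and the choice of $A$ is immaterial by (C2). The second clause is a recursion over the finitely many set codes in increasing order, which is legitimate by (C3).

We claim that $g$ is injective. Call $(a,b)$ a *collision* if $a\ne b$ and $g(a)=g(b)$. The three clauses give values of different sorts, and the first and third are injective. So every collision consists of two set codes. If there is a collision, choose one, $(c_A,c_B)$, with least sum. By (C2) we have $E_A\neq E_B$, and by symmetry we may take $a\in E_A\setminus E_B$. As $g[E_A]=g[E_B]$, some $b\in E_B$ has $g(a)=g(b)$. Then $(a,b)$ is a collision, so $a$ and $b$ are set codes. Now (C3) gives $a<c_A$ and $b<c_B$, contradicting minimality.

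Complete $\sigma$ by putting $V^\sigma=g(c_V)$ for each set variable $V$. We show that $t^\sigma=g(c_t)$ by induction on $t\in T$. This is immediate for ur-terms, set variables and $\emptyset$. By (C1), $g$ fixes every integer that is at most the value of some integer term in $T$. This settles integer terms, and also intervals $[k,m]$, because $m\in T$. Finally,

$$g(c_{\{x\sqcup A\}})=g[\{c_x\}\cup E_A]=\{g(c_x)\}\cup g(c_A)=\{x^\sigma\}\cup A^\sigma .$$

Since $g(c_A)=g[E_A]$ by definition, (2) holds. Hence $\sigma$ solves $\Phi$. ∎

**Theorem 2 (Equisatisfiability of counting).** *A flat formula $\Psi$ is satisfiable if and only if $\Psi_\pi$ is satisfiable for some arrangement $\pi$.*

*Proof.* Consider a valuation in which $p_0\le\dots\le p_r$ and every set variable is contained in $[p_0,p_r-1]$. Let $C_{i,R}$ be the set of points of the $i$-th *segment* $[p_{i-1},p_i-1]$ that belong to every variable in $R$ and to no other variable in $\mathcal X$. These sets are pairwise disjoint, and

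$$e=\bigcup_{(i,R)\in K(e)}C_{i,R}$$

for every flat expression $e$ of $\Psi$. Indeed, this is clear for $\emptyset$ and for variables. An interval $[p_a,p_b-1]$ is the union of the segments with $a<i\le b$, both sides being empty when $b\le a$. The identity passes to unions and, by disjointness, to intersections. Consequently, if $n_{i,R}=|C_{i,R}|$ for all cells, then (1) holds and $\Psi$ and $\Psi_\pi$ have the same truth value.

($\Rightarrow$) Given a solution of $\Psi$, arrange the cut terms by nondecreasing value. Choose $p_0$ small enough and $p_r$ large enough for the preceding paragraph to apply, and put $n_{i,R}=|C_{i,R}|$. This solves $\Psi_\pi$.

($\Leftarrow$) Given a solution of $\Psi_\pi$, condition (1) implies $p_0\le\dots\le p_r$. It also allows us to split the $i$-th segment into pieces indexed by $R\subseteq\mathcal X$, of sizes $n_{i,R}$. Let each $X\in\mathcal X$ be the union of all pieces whose index $R$ contains $X$. The pieces are then exactly the sets $C_{i,R}$, so $\Psi$ holds. ∎

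**Theorem 3 (Decidability).** *Assume (U). The procedure $\mathcal{DEC}$ terminates on every $\mathcal L_{[\,]}$ formula, and accepts it if and only if it is satisfiable.*

*Proof.* By (U), $\Phi^\flat$ is computable. It has finitely many arrangements, and each test terminates by (P). Theorems 1 and 2 give correctness. ∎

**Remark 1.** The solver of [1] is also meant to return finitely many satisfiable formulas that together have exactly the solutions of the input. Under (U), such a list is obtained by putting $\Phi$ in disjunctive normal form and keeping the disjuncts that $\mathcal{DEC}$ accepts. These need not be in the irreducible form of [1]. For simplified answers, $\mathcal{DEC}$ can serve as the final test after any terminating rewriting that preserves solutions.

### 5.1 Complexity

This subsection is not needed for decidability. It follows the method of Kuncak and Rinard [8] and uses a theorem of Eisenbrand and Shmonin [9]: every nonnegative integer combination of vectors in $\{0,1\}^d$ is a nonnegative integer combination of at most $2d\log_2(4d)$ of those vectors.

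**Theorem 4 (Complexity).** *If the problem in (U) belongs to NP, then satisfiability of $\mathcal L_{[\,]}$ formulas is NP-complete.*

The hypothesis holds for both readings in Section 3.2, since congruence closure and unification run in polynomial time [5, 10].

*Proof.* For hardness, represent a propositional variable by $0\le k$ and its negation by $k\le-1$, where $k$ is an integer variable.

For membership, guess the relation $\sim$, verify in NP that some valuation realizes it, and keep only its disjunct in (C4). The resulting flat formula $\Psi$ has polynomial size. Guess an arrangement $\pi$.

Apart from the conditions $n_{i,R}\ge0$, the cell variables occur in $\Psi_\pi$ only through sums with coefficients in $\{0,1\}$. There is one sum for each segment and one for each cardinality term, so the number $d$ of sums is polynomial. By [9], if $\Psi_\pi$ is satisfiable, it has a solution with at most $2d\log_2(4d)$ nonzero cell variables.

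Guess these cells and omit all others. Whether a given cell lies in $K(e)$ can be computed in polynomial time by recursion on $e$. So the reduced formula can be written down in polynomial time, and (P) applies to it. Each of its solutions extends by zeros to a solution of $\Psi_\pi$. ∎

## 6 Related Work

The language and the decidability statement are due to Cristiá and Rossi [1], and we know of no other proof that covers the full language. Their rewrite system also serves as a constraint programming engine, a purpose that $\mathcal{DEC}$ does not address.

Counting Venn regions goes back at least to Feferman and Vaught [11]. It underlies the procedures of Zarba [4] and of Kuncak, Nguyen and Rinard [12] for unnested sets with cardinality. Cantone, Cutello and Schwartz [13] studied Presburger arithmetic extended with sets.

Two works are especially close to our counting step. Kuncak, Piskac and Suter [14] treat sets over a total order with cardinality, minimum and maximum. The idea of ordering the named points and counting between them comes from that line of work. Alberti, Ghilardi and Pagani [15, Theorem 2] decide array formulas whose counting terms may mention both indices and values, by way of eliminating counting quantifiers. Our flat formulas are essentially a special case of theirs. We therefore claim no novelty for the decidability of flat formulas, and prove Theorem 2 because the direct argument is short.

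The map $g$ in Theorem 1 is a finite Mostowski collapse [16]. Building models along an acyclic ordering of membership is standard in multilevel syllogistic [17]. Cantone, De Domenico, Maugeri and Omodeo [18] reduce nested set constraints to Boolean ones, without cardinalities or intervals. The contribution here is to place the codes on the integer line itself, above all integer terms. A single injection then handles nesting, mixed sorts, cardinalities and intervals together.

## 7 Conclusions

Under the necessary assumption (U), decidability of $\mathcal L_{[\,]}$ follows from one coding argument and one counting argument. The proof needs no set unification, no termination analysis of rewrite rules, and no minimum solutions. The segment equations (1) supply the information that the minimization in Example 1 lacks. Whether they can be added efficiently to an existing set solver is a question for experiment.
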